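\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Play}{\mathit{Play}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Muller}{\mathrm{Muller}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\cB}{\textsf{B\"uchi}}
\newcommand{\cC}{\textsf{coB\"uchi}}
\newcommand{\cP}{\mathsf{Parity}}
\newcommand{\cR}{\mathsf{Rabin}}
\newcommand{\cS}{\mathsf{Streett}}
\newcommand{\cM}{\mathsf{Muller}}
\newcommand{\Mem}{\mathsf{Mem}}

\title{How Many Bits of a Winning Objective\\ Must a Player Reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Leakage of Winning Objectives}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A player of a game on a graph may wish to keep her objective secret, but she has to act on it in order to win.
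We ask how many bits of the objective she must reveal to an adversary who knows how she selects her strategy and who may control the other players.
We study two measures: the cover number, which is the least number of indistinguishable groups into which the winnable objectives of a class can be divided, and the min-entropy leakage of a single play.
We determine the worst case of both, in bits and up to constant factors, over turn-based arenas with $n$ vertices.
It is $\Theta(n)$ for parity objectives and for Rabin objectives with any number of pairs.
In fact, every arena has a list of fewer than $4^n$ positional strategies that wins all its winnable Rabin objectives.
It is $\Theta(mn)$ for Muller conditions that need at most $m$ memory states, provided that $m\le 2^{(1-\varepsilon)n}$ for a fixed $\varepsilon>0$.
For arbitrary Muller objectives it is $\Theta(2^n/\sqrt n)$.
The upper bounds use deterministic strategies, and the lower bounds hold even if the player randomizes and wins only almost surely.
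\end{abstract}

\section{Introduction}

A system that acts on a secret can rarely keep all of it.
A password checker tells whether a guess was right, and an anonymized database tells to which group of records a person belongs.
The theory of quantitative information flow therefore asks how many bits of the secret escape to an adversary who knows how the system works~\cite{Sm09}.

Nakanishi, Takata and Seki~\cite{NTS23} proposed to treat the \emph{objective} of a player in a graph game as her secret.
For a set $\calO$ of objectives, they call a strategy $\calO$-indistinguishable (an $\calO$-IS) if an observer can rule out no member of $\calO$.
They show how to decide whether a winning $\calO$-IS exists for a given set of Muller objectives.
The answer may well be negative, because two objectives can call for incompatible behavior.
A player who wants to win must then give something away, and this paper asks how much.

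We fix an arena with $n$ vertices and a class $\Omega$ of objectives, and we consider two measures.
The \emph{cover number} is the least number of groups $\calO$, each having a winning $\calO$-IS, into which the winnable objectives of $\Omega$ can be divided.
A player who uses the strategy of her group reveals only the name of that group, even if she publishes the strategy.
The \emph{leakage} is the number of bits that an adversary can extract from one play when the player randomizes in the best possible way.
It is at most the logarithm of the cover number.
Table~\ref{tab} gives the worst case of both measures.

\begin{table}[t]
\centering
\caption{Bits revealed in the worst case over arenas with $n$ vertices. The last column is the order of both the leakage and the logarithm of the cover number. The middle column comes from counting objectives or strategies. Constants may depend on the fixed $\varepsilon>0$.}
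\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
Class of objectives & Direct count & This paper\\
\hline
B\"uchi, co-B\"uchi & $n$ & $\Theta(n)$\\
Parity, Rabin with any number of pairs & $n\log n$ & $\Theta(n)$\\
Streett with $k\le 2^{(1/2-\varepsilon)n}$ pairs & $2kn$ & $\Theta(kn)$\\
Muller with memory at most $m\le 2^{(1-\varepsilon)n}$ & $O(mn\log (mn))$ & $\Theta(mn)$\\
Muller & $2^n$ & $\Theta(2^n/\sqrt n)$\\
\hline
\end{tabular}
\end{table}

The main results are the three upper bounds that improve on direct counting.
A positional strategy may take $n\log n$ bits to write down, but a Rabin objective can always be won while revealing fewer than $2n$ bits.
By contrast, a Streett objective has a description of the same form and may have to be revealed up to a constant factor.
More generally, a constant number of bits is enough for each pair of a vertex and a memory state.
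Finally, no arena forces the player to reveal more than a fraction $6/\sqrt n$ of the $2^n$ bits in the truth table of a Muller condition.
This order is already reached on the complete bipartite graph $K_{2,n-2}$.

\paragraph*{Related work}
The closest work is~\cite{NTS23} and its journal version~\cite{NTS24}, which study decision problems on indistinguishable strategies and equilibria.
Hibbard et al.~\cite{HSXT19} synthesize policies in Markov decision processes that hide the true specification among a given list of candidates.
Karabag et al.~\cite{KOT21} study a player who conceals her identity in a stochastic game.
Kupferman et al.~\cite{KL22,KLS24} synthesize reactive systems that hide the truth values of secret formulas.
These papers solve a given instance.
We are not aware of earlier bounds, beyond direct counting, on the information that winning reveals about an objective from a whole class.

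Our leakage is the min-entropy leakage of Smith~\cite{Sm09}, optimized by a defender and an attacker in the spirit of the leakage games of Alvim et al.~\cite{ACKP17}.

The proofs build on several known ideas.
We use the recursive analysis of Muller games by McNaughton~\cite{Mc93} and Zielonka~\cite{Zi98}, and the memory structure of Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{DJW97}.
Winning by moving to the least successor in a suitable order is the principle of progress measures~\cite{EJ91,Kl94}.
It was made general by Ohlmann~\cite{Oh23} and extended to memory by Casares and Ohlmann~\cite{CO22}.
These works bound the size of one strategy for one objective, whereas we bound the number of strategies needed for all objectives.
To count them we use an elementary property of Minkowski sums of simplices~\cite{Po09,BBM17} and Hansel's bound on the number of monotone Boolean functions~\cite{Ha66}.

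\paragraph*{Outline}
Section~\ref{sec:prel} recalls games and standard facts on subgames.
Section~\ref{sec:concept} defines the cover number and the leakage.
Section~\ref{sec:upper} proves the upper bounds (Theorems~\ref{thm:mem} and~\ref{thm:muller}), and Section~\ref{sec:lower} proves the lower bounds (Theorem~\ref{thm:lower}).
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}

\begin{definition}
A game arena $\G=(P,V,(V_p)_{p\in P},v_0,E)$ consists of a finite set $P$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_p)_{p\in P}$ of $V$, and an initial vertex $v_0$.
\end{definition}
We fix the player $p$ whose objective is secret and write $n=|V|$ and $n_p=|V_p|$.
The other players form a coalition $-p$, which owns $V_{-p}=V\setminus V_p$.
We call $p$ and $-p$ the two \emph{sides}.
Logarithms are to base $2$.

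\paragraph*{Play and strategy}
A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one.
The set of plays is $\Play$, and $\Inf(\rho)$ is the set of vertices that occur infinitely often in $\rho$.
A \emph{strategy} of a side chooses a successor for each history ending in a vertex of that side.
It is \emph{positional} if the choice depends only on the last vertex.
The set of plays consistent with a strategy $\sigma$ of $p$ is $\out^p(\sigma)$.
A \emph{randomized strategy} chooses a distribution over the successors instead.
A randomized strategy $\sigma$ of $p$ and a strategy $\tau$ of $-p$ induce a probability measure $\Pr_{\sigma,\tau}$ on $\Play$.

\paragraph*{Objective}
An \emph{objective} is a set $O\subseteq\Play$.
A strategy $\sigma$ of $p$ \emph{wins} $O$ if $\out^p(\sigma)\subseteq O$, and $O$ is \emph{winnable} if some strategy wins it.
A \emph{condition} is a family $\F\subseteq 2^V$.
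It defines the Muller objective $\Muller(\F)=\{\rho\in\Play\mid\Inf(\rho)\in\F\}$.
The usual special cases put $I\in\F$ when:
\begin{itemize}
\item B\"uchi, co-B\"uchi: $I$ meets, respectively avoids, a given set $U$.
\item Parity: $\max_{v\in I}c(v)$ is even, for a given $c:V\to\mathbb N$.
\item Rabin: $I\cap F_j=\varnothing$ and $I\cap G_j\ne\varnothing$ for one of the given pairs $(F_j,G_j)$.
\item Streett: $I\cap F_j\neq\varnothing$ or $I\cap G_j=\varnothing$ for each of the given pairs $(F_j,G_j)$.
\end{itemize}
We write $\cB$, $\cC$, $\cP$, $\cR$, $\cS_k$ and $\cM$ for the classes of objectives, where $k$ is the number of Streett pairs.
The number of Rabin pairs is unrestricted, so $\cB\cup\cC\subseteq\cP\subseteq\cR$.

\paragraph*{Memory number}
Let $\F$ be a condition and $\varnothing\ne Z\subseteq V$.
The \emph{children} of $Z$ are the maximal nonempty sets $Y\subseteq Z$ such that exactly one of $Y$ and $Z$ is in $\F$.
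Put $m_\F(Z)=1$ if $Z$ has no child.
Otherwise $m_\F(Z)$ is the sum of $m_\F(Y)$ over the children if $Z\in\F$, and their maximum if $Z\notin\F$.
The \emph{memory number} $m_\F(V)$ was introduced in~\cite{DJW97}, where it is shown to be the worst-case number of memory states needed to win games with condition $\F$.
Let
\[
\Mem_m=\{\Muller(\F)\mid m_\F(V)\le m\}.
\]
For a Rabin condition, the union of two sets outside $\F$ is outside $\F$.
Hence a set in $\F$ has at most one child, and $\cR\subseteq\Mem_1$.

\paragraph*{Subgame}
For $X\subseteq V$, let $\G[X]$ be the game restricted to $X$, in which a side that cannot move loses.
Let $W_\F(X)$ be the set of vertices from which $p$ wins $\G[X]$ with condition $\F$.
Muller games are determined~\cite{Mc93,Zi98}, so $-p$ wins from the other vertices of $X$.
We call $X$ a \emph{subarena} if each of its vertices has a successor in $X$; the empty set is allowed.
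A subarena $X$ is \emph{$\F$-won} if $W_\F(X)=X$.

Let $X$ be a subarena and $q$ a side.
A \emph{$q$-trap} in $X$ is a subarena $T\subseteq X$ with no edge from $T\cap V_q$ to $X\setminus T$.
It is \emph{proper} if $T\ne X$.
The \emph{attractor} $\Attr^X_q(U)$ is the set of vertices from which $q$ can force a visit to $U$ in $\G[X]$.
The \emph{rank} of such a vertex is the least number of steps within which $q$ can do so.
The set $X\setminus\Attr^X_q(U)$ is a $q$-trap in $X$.

\begin{lemma}[\cite{Mc93,Zi98}]\label{lem:std}
Let $X$ be a subarena and $W=W_\F(X)$.
\begin{enumerate}
\item[(a)] $W$ is the largest $\F$-won $(-p)$-trap in $X$. The set $X\setminus W$ is a $p$-trap in $X$, and $W_\F(X\setminus W)=\varnothing$.
\item[(b)] If $X$ is $\F$-won, then so is every $p$-trap in $X$.
\item[(c)] If $T$ is an $\F$-won $(-p)$-trap in $X$ and $X\setminus\Attr^X_p(T)$ is $\F$-won, then $X$ is $\F$-won.
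\item[(d)] If $X\in\F$ and $X\setminus\Attr^X_p(\{v\})$ is $\F$-won for all $v\in X$, then $X$ is $\F$-won.
\item[(e)] If $X$ is nonempty and $\F$-won and $X\notin\F$, then $X$ has a nonempty proper $\F$-won $(-p)$-trap.
\end{enumerate}
\end{lemma}
For completeness, the Appendix contains a proof.

\section{Cover Number and Leakage}\label{sec:concept}

Let $\Omega$ be one of the classes above, and let $\Omega^+$ be the set of its winnable objectives.
This set is finite and contains $\Play$.

\paragraph*{Cover number}
Let $O_p\in\calO\subseteq\Omega^+$, and suppose that the adversary sees the play.
By the proof of~\cite[Theorem~4]{NTS23}, a strategy is a winning $\calO$-IS for $O_p$ exactly when it wins every member of $\calO$.
The reader may take this as the definition of a winning $\calO$-IS.

\begin{definition}
The \emph{cover number} $\chi(\G,\Omega)$ is the least number of parts in a partition of $\Omega^+$ in which every part $\calO$ has a winning $\calO$-IS.
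Equivalently, it is the least size of a list of strategies such that every $O\in\Omega^+$ is won by a strategy on the list.
\end{definition}

\paragraph*{Leakage}
A large cover number does not by itself mean that much is revealed.
One play shows only a part of a strategy, and the player may randomize.
The second measure takes both points into account.

\begin{definition}
A \emph{policy} $\pi$ assigns to each $O\in\Omega^+$ a randomized strategy $\pi_O$ of $p$ such that $\Pr_{\pi_O,\tau}(O)=1$ for all strategies $\tau$ of $-p$.
An \emph{attack} consists of a strategy $\tau$ of $-p$ and a measurable guess $g:\Play\to\Omega^+$.
The \emph{leakage} is
\begin{equation}\label{eq:leak}
\leak(\G,\Omega)=\inf_{\pi}\ \sup_{(\tau,g)}\ \log\sum_{O\in\Omega^+}\Pr\nolimits_{\pi_O,\tau}(g=O).
\end{equation}
\end{definition}
If the objective is uniformly distributed, the sum in (\ref{eq:leak}) is the ratio of the success probability of the attack to that of the best blind guess.
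For any other prior, the sum is an upper bound on this ratio.
The attack may depend on the policy, but it does not see the random choices of $p$ except through the play.

\begin{lemma}\label{lem:compare}
$\leak(\G,\Omega)\le\log\chi(\G,\Omega)$.
\end{lemma}
\begin{proof}
Let the policy choose from a shortest list of strategies.
For a fixed $\tau$, at most $\chi(\G,\Omega)$ plays occur.
Hence $g$ is correct for at most that many objectives.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
 pl/.style={circle,draw,minimum size=0.75cm,inner sep=0pt},
 op/.style={rectangle,draw,minimum size=0.65cm}]
\node[op] (v) at (0,0) {$v_0$};
\node[pl] (u1) at (-1.7,0) {$u_1$};
\node[pl] (u2) at (1.7,0) {$u_2$};
\node[op] (a) at (-3.3,0.55) {$a_1^0$};
\node[op] (b) at (-3.3,-0.55) {$a_1^1$};
\node[op] (c) at (3.3,0.55) {$a_2^0$};
\node[op] (d) at (3.3,-0.55) {$a_2^1$};
\draw[->] (0,0.9) -- (v);
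\draw[->] (v) -- (u1); \draw[->] (v) -- (u2);
\draw[->] (u1) -- (a); \draw[->] (u1) -- (b);
\draw[->] (u2) -- (c); \draw[->] (u2) -- (d);
\path[->] (a) edge[loop left] (a) (b) edge[loop left] (b)
          (c) edge[loop right] (c) (d) edge[loop right] (d);
\end{tikzpicture}
\caption{The arena $\G$ of Example~\ref{ex}. Player $p$ owns the round vertices.}
\label{fig}
\end{figure}

\begin{example}\label{ex}
In Figure~\ref{fig}, player $p$ has four strategies.
Each of them is the only winning strategy for one B\"uchi set $\{a_1^b,a_2^c\}$, so $\chi(\G,\cB)=4$.
A play shows just one of $b$ and $c$, so $\leak(\G,\cB)=1$.

Let $\G'$ be obtained by replacing each self-loop with an edge to $v_0$.
Alternating between the two successors of each $u_i$ now wins every winnable B\"uchi objective.
Thus $\chi(\G',\cB)=1$ and nothing leaks.
Co-B\"uchi objectives behave differently, since a player who must avoid $\{a_1^b,a_2^c\}$ cannot keep alternating.
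The adversary can test $u_1$ for a long time and then test $u_2$.
We have $\chi(\G',\cC)=4$, and Lemma~\ref{lem:identify} below gives $\leak(\G',\cC)=2$.
\end{example}

\section{Upper Bounds}\label{sec:upper}

\paragraph*{Objectives with bounded memory}

\begin{theorem}\label{thm:mem}
For every arena $\G$ with $n$ vertices and every $m\ge1$,
\[
\chi(\G,\cR)\le\chi(\G,\Mem_1)\le\binom{n+n_p-1}{n_p}<4^n,
\qquad
\chi(\G,\Mem_m)\le 2^{8mn}.
\]
The first list can be chosen to consist of positional strategies, and the second of strategies with $m$ memory states.
\end{theorem}

We show that both the moves and the memory updates can be taken from small families that do not depend on the objective.

A map $f:V_p\to V$ is \emph{greedy} if, for some linear order on $V$, it sends every vertex to its least successor.
For a finite interval $J$ of integers, we define the \emph{nested} maps $\delta:J\to J$ inductively.
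The identity is nested.
Moreover, $\delta$ is nested if $J$ can be cut into consecutive nonempty intervals $J_1,\dots,J_r$ with $r\ge2$ such that, on each $J_j$, the map $\delta$ is either a nested map of $J_j$ or the constant $\min J_{j+1}$.
Here and below $J_{r+1}=J_1$.

\begin{lemma}\label{lem:count}
There are at most $\binom{n+n_p-1}{n_p}<4^n$ greedy maps.
An interval of size $m$ has at most $2^{6m}$ nested maps.
\end{lemma}
\begin{proof}
Let $f$ be greedy, and let $\lambda(v)$ be the position of $v$ in its order.
Suppose that a greedy map $f'$ satisfies $|f'^{-1}(v)|=|f^{-1}(v)|$ for all $v$.
Then $\sum_u\lambda(f(u))=\sum_u\lambda(f'(u))$.
Since $\lambda(f(u))\le\lambda(f'(u))$ for each $u$, all these inequalities are equalities, and $f=f'$.
So a greedy map is determined by $n$ nonnegative integers with sum $n_p$.\footnote{This is the familiar fact that a vertex of a Minkowski sum of simplices decomposes uniquely into vertices of the summands; see~\cite{Po09,BBM17} for these polytopes.}

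A nested map is described by an ordered tree whose inner nodes have at least two children.
The leaves cut $J$ into intervals, each marked ``identity'' or ``constant''.
The tree has fewer than $2m$ nodes, so it is given by a word of fewer than $4m$ brackets, and there are at most $2^{4m}$ such words.
There are at most $2^m$ choices for the intervals and at most $2^m$ for the marks.
\qed
\end{proof}

A \emph{machine} on a subarena $X$ with states $J$ consists of a linear order $<_s$ on $X$ for each $s\in J$ and a nested map $\delta_v:J\to J$ for each $v\in X$.
A \emph{run} is a sequence $(u_0,s_0)(u_1,s_1)\cdots$ over $X\times J$ such that, for all $i$,
\begin{itemize}
\item $(u_i,u_{i+1})\in E$ and $s_{i+1}=\delta_{u_i}(s_i)$, and
\item if $u_i\in V_p$, then $u_{i+1}$ is the $<_{s_i}$-least successor of $u_i$ in $X$.
\end{itemize}
A run may start anywhere in $X\times J$.
The machine \emph{wins} $\F$ if $\Inf(u_0u_1\cdots)\in\F$ for every run.
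The next lemma puts the strategies of~\cite{DJW97} into this form.

\begin{lemma}\label{lem:normal}
Let $\varnothing\ne Z\subseteq V$, let $X\subseteq Z$ be $\F$-won, and let $J$ be an interval with $|J|\ge m_\F(Z)$.
Then some machine on $X$ with states $J$ wins $\F$.
\end{lemma}
\begin{proof}
We use the following construction twice.
Let $U\subseteq X$, $A=\Attr^X_p(U)$ and $X'=X\setminus A$.
Given linear orders on $U$ and $X'$, an \emph{attractor order} for $U$ lists first $U$, then $A\setminus U$ by increasing rank, and then $X'$.
It has three properties.
\begin{enumerate}
\item[(i)] From $A\setminus U$, the move of $p$ to the least successor and every move of $-p$ within $X$ lead to a vertex of $A$ of smaller rank.
\item[(ii)] For $u\in X'\cap V_p$, the least successor in $X$ is the least successor in $X'$, because $X'$ is a $p$-trap.
\item[(iii)] If $u$ has a successor in $U$, then its least successor in $X$ is its least successor in $U$.
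\end{enumerate}
We argue by induction on $|X|+|Z|$.
The case $X=\varnothing$ is trivial.

\emph{Case 1: $X\notin\F$.}
Take $T$ from Lemma~\ref{lem:std}(e), and let $A=\Attr^X_p(T)$ and $X'=X\setminus A$.
By Lemma~\ref{lem:std}(b), $X'$ is $\F$-won.
Both $T$ and $X'$ are smaller than $X$, so they have winning machines with states $J$.
For each $s$, let $<_s$ be an attractor order for $T$ built from the orders of these two machines in state $s$.
Keep their maps $\delta_v$, and let $\delta_v$ be the identity for $v\in A\setminus T$.

A run that meets $A$ reaches $T$ by (i).
From then on it is a run of the machine on $T$, by (iii) and because $T$ is a $(-p)$-trap.
A run that avoids $A$ is a run of the machine on $X'$ by (ii).
In both cases it satisfies $\F$.

\emph{Case 2: $X\in\F$ and $Z\notin\F$.}
Then $X$ lies in a child $Y$ of $Z$, and $m_\F(Y)\le m_\F(Z)$.
Apply the induction hypothesis to $X$ and $Y$.

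\emph{Case 3: $X\in\F$ and $Z\in\F$.}
If $Z$ has no child, then all nonempty subsets of $Z$ are in $\F$, and any machine wins.
Otherwise let $Y_1,\dots,Y_r$ be the children.
Cut $J$ into consecutive intervals $J_1,\dots,J_r$ with $|J_j|\ge m_\F(Y_j)$, and put
\[
U_j=X\setminus Y_j,\qquad A_j=\Attr^X_p(U_j),\qquad X_j=X\setminus A_j .
\]
The set $X_j\subseteq Y_j$ is $\F$-won by Lemma~\ref{lem:std}(b).
By induction it has a winning machine $M_j$ with states $J_j$.
For $s\in J_j$, let $<_s$ be an attractor order for $U_j$ that orders $X_j$ as $M_j$ does in state $s$.
On $J_j$, define $\delta_v$ as in $M_j$ if $v\in X_j$, as the constant $\min J_{j+1}$ if $v\in U_j$ and $r\ge2$, and as the identity otherwise.
Each $\delta_v$ is nested.

Call a position of a run a \emph{$j$-hit} if it lies in $U_j\times J_j$.
The state stays in $J_j$ until a $j$-hit occurs, and then it lies in $J_{j+1}$.
So a run with infinitely many hits has infinitely many $j$-hits for every $j$.
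The set of vertices it visits infinitely often is then a subset of $Z$ contained in no $Y_j$, and hence it is in $\F$.
Any other run has a suffix that keeps its states in one $J_j$ and avoids $U_j$.
This suffix avoids $A_j$ by (i), so it is a run of $M_j$ by (ii).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mem}]
Let $\Muller(\F)$ be winnable with $m_\F(V)\le m$.
Apply Lemma~\ref{lem:normal} to $X=W_\F(V)$, $Z=V$ and $J=\{1,\dots,m\}$.
Extend each order to $V$ by putting $V\setminus X$ last, and let $\delta_v$ be the identity for $v\notin X$.
Started in state $1$, the extended machine defines a strategy of $p$.
Since $v_0\in X$ and $X$ is a $(-p)$-trap, every play of this strategy stays in $X$ and comes from a run on $X$.
So the strategy wins.

It is determined by $m$ greedy maps and $n$ nested maps.
By Lemma~\ref{lem:count}, there are at most $4^{mn}\cdot2^{6mn}$ such strategies.
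For $m=1$ the strategy is a single greedy map.
\qed
\end{proof}

For Rabin objectives, privacy costs only polynomial time on top of solving the game.

\begin{proposition}
Given an arena, a list of Rabin pairs and a positional strategy $f$ that wins this objective, a greedy winning strategy can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $H$ be the graph in which the edges of $p$ are restricted to $f$, and let $X_0$ be the set of vertices reachable from $v_0$ in $H$.
This is a $(-p)$-trap, and we put it first in the order.
We order $X_0$ by the recursion of Lemma~\ref{lem:normal} with one state.
The recursion is applied to sets $X\subseteq X_0$ in which every vertex has an $H$-successor.
This property passes to $p$-traps in $X$ and to bottom strongly connected components of $H[X]$.

For nonempty $X$, compute such a component $T$.
If $T\ne X$, then $T$ is a proper $(-p)$-trap won by $f$, and we proceed as in Case~1.
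If $T=X$, then some play consistent with $f$ has $\Inf=X$, so some pair satisfies $X\cap F_j=\varnothing$ and $X\cap G_j\ne\varnothing$.
Every subset of $X$ that meets $G_j$ is then winning, and we proceed as in Case~3 with $r=1$ and $U_1=X\cap G_j$.
The nonempty sets in the recursion are distinct, and any two are nested or disjoint.
Hence there are fewer than $2n$ of them.
\qed
\end{proof}

\paragraph*{Arbitrary Muller objectives}

\begin{theorem}\label{thm:muller}
For every arena $\G$ with $n$ vertices,
\[
\log\chi(\G,\cM)\le 6\cdot 2^n/\sqrt n .
\]
\end{theorem}

The proof has two steps.
First, a winning strategy can be chosen without knowing $\F$, from one bit of information about each of certain subgames.
Second, these subgames can be covered by Boolean cubes on which that bit is monotone in every coordinate.

Fix a linear order on $V$.
A set $X\subseteq V$ is \emph{closed} if no vertex outside $X$ has both a predecessor in $X\cap V_p$ and a predecessor in $X\cap V_{-p}$.
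The set $V$ is closed.
If $X$ is a closed subarena, then every $q$-trap $T$ in $X$ is closed.
Indeed, a vertex of $X\setminus T$ has no predecessor in $T\cap V_q$, and a vertex outside $X$ has no more predecessors in $T$ than in $X$.
The \emph{signature} of a condition $\F$ is the family of nonempty closed sets $X$ with $\min X\in W_\F(X)$.

\begin{lemma}\label{lem:signature}
Let $\Phi$ be a nonempty set of conditions with the same signature, and let $\F^*=\bigcap_{\F\in\Phi}\F$.
Then $W_{\F}(X)=W_{\F^*}(X)$ for every $\F\in\Phi$ and every closed subarena $X$.
\end{lemma}
\begin{proof}
We use induction on $|X|$, and may assume $X\neq\varnothing$.
Proper traps in $X$ are smaller closed subarenas.
So a proper trap that is won for one condition in $\Phi\cup\{\F^*\}$ is won for all of them.

Let $\F\in\Phi$ and $W=W_\F(X)$.
Since $\F^*\subseteq\F$, it suffices to show $W\subseteq W_{\F^*}(X)$.
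If $W\ne X$, then $W$ is a proper $\F$-won $(-p)$-trap.
It is therefore $\F^*$-won, and Lemma~\ref{lem:std}(a) gives the claim.
From now on let $X$ be $\F$-won.

Suppose that $X\in\F^*$.
Each set $X\setminus\Attr^X_p(\{v\})$ with $v\in X$ is a proper $p$-trap.
It is $\F$-won by Lemma~\ref{lem:std}(b), and hence $\F^*$-won.
By Lemma~\ref{lem:std}(d), $X$ is $\F^*$-won.

Suppose instead that $X\notin\F'$ for some $\F'\in\Phi$.
Let $L=X\setminus W_{\F'}(X)$.
The signatures of $\F$ and $\F'$ agree, so $\min X\notin L$ and $L$ is a proper $p$-trap.
It is $\F$-won by Lemma~\ref{lem:std}(b), and hence $\F'$-won.
But $W_{\F'}(L)=\varnothing$ by Lemma~\ref{lem:std}(a).
Thus $L=\varnothing$, that is, $X$ is $\F'$-won.
Now Lemma~\ref{lem:std}(e) gives a nonempty proper $\F'$-won $(-p)$-trap $T$.
Both $T$ and $X\setminus\Attr^X_p(T)$ are proper traps that are $\F'$-won, and hence $\F^*$-won.
By Lemma~\ref{lem:std}(c), $X$ is $\F^*$-won.
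\qed
\end{proof}

For $\varnothing\neq A\subseteq B\subseteq V$, the \emph{cube} $[A,B]$ is the family of sets $X$ with $A\subseteq X\subseteq B$.
The vertices of $B\setminus A$ are \emph{free}, and their number is the \emph{dimension} of the cube.
The cube is \emph{one-sided} if $\min B\in A$ and, for each free vertex $v$, all predecessors of $v$ in $B\setminus\{v\}$ belong to a single side.
This side may depend on $v$.
The \emph{weight} of a cube of dimension $d$ is
\[
\varphi(d)=\frac{2^d}{\sqrt{d+10}} .
\]

\begin{lemma}\label{lem:cubes}
The nonempty closed sets can be covered by one-sided cubes of total weight at most $1.11\,\varphi(n)$.
\end{lemma}
\begin{proof}
Start with the cubes $[\{v\},\{u\mid u\ge v\}]$ for $v\in V$.
They cover all nonempty sets and have dimensions $0,\dots,n-1$.
For $d\ge1$ we have $\varphi(d-1)/\varphi(d)\le\frac12\sqrt{11/10}<0.525$.
So their total weight is at most $\frac{0.525}{0.475}\varphi(n)<1.11\,\varphi(n)$.
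They satisfy $\min B\in A$, and so do all their subcubes.

Suppose that a current cube $[A,B]$ of dimension $d$ is not one-sided.
Then some free vertex $v$ has predecessors $x\in V_p$ and $y\in V_{-p}$ in $B\setminus\{v\}$.
Let $c\in\{1,2,3\}$ be the number of free vertices among $x,y,v$.
Fixing their membership in all possible ways splits the cube into $2^c$ cubes of dimension $d-c$.
In one of them, every set contains $x$ and $y$ and omits $v$.
That cube contains no closed set, and we discard it.
The remaining cubes have total weight
\[
(1-2^{-c})\sqrt{\frac{d+10}{d-c+10}}\;\varphi(d)
\le\frac78\sqrt{\frac{13}{10}}\;\varphi(d)<\varphi(d).
\]
Dimensions decrease at each split, so repeating this step ends with the required cover.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:muller}]
Group the conditions $\F$ with $v_0\in W_\F(V)$ by signature.
By Lemma~\ref{lem:signature} with $X=V$, the intersection of each group is winnable, and a strategy winning it wins the whole group.
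Hence $\chi(\G,\cM)$ is at most the number of signatures.

Let $[A,B]$ be a one-sided cube of dimension $d$ and let $u=\min B$.
Every $X$ in the cube has $\min X=u$.
Put $h_\F(X)=1$ if $u\in W_\F(X)$, and $h_\F(X)=0$ otherwise.
Consider a free vertex $v$ whose predecessors in $B\setminus\{v\}$ belong to side $q$, and a set $X$ in the cube with $v\notin X$.
A strategy with which $q$ wins from $u$ in $\G[X]$ also wins in $\G[X\cup\{v\}]$, because the other side gains no move at any vertex of $X$.
Thus $h_\F$ is nondecreasing in the coordinate $v$ if $q=p$, and nonincreasing if $q=-p$.

These directions do not depend on $\F$.
After a fixed set of coordinates is negated, every $h_\F$ is therefore a monotone Boolean function of $d$ variables.
By Hansel's theorem~\cite{Ha66}, there are at most $3^{\binom d{\lfloor d/2\rfloor}}$ such functions.
Moreover,
\[
\binom d{\lfloor d/2\rfloor}\le\frac{2^d}{\sqrt{d+1}}\le\sqrt{10}\,\varphi(d).
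\]
The signature of $\F$ is determined by the functions $h_\F$ on the cubes of Lemma~\ref{lem:cubes}, and these cubes do not depend on $\F$.
So the logarithm of the number of signatures is at most $\log3\cdot\sqrt{10}\cdot1.11\,\varphi(n)<6\cdot2^n/\sqrt n$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge3$.
Each of the following inequalities holds in some two-player arena $\G$ with $n$ vertices.
\begin{enumerate}
\item $\leak(\G,\cM)\ge\binom{n-2}{\lceil (n-2)/2\rceil}$.
\item $\leak(\G,\Mem_m)\ge m\lfloor (n-w)/2\rfloor$, for any given integers $m,w\ge 1$ with $w\le n-2$ and $m\le\binom{w}{\lceil w/2\rceil}$.
\item $\leak(\G,\cS_k)\ge k\lfloor (n-2d)/2\rfloor$, for any given integers $k,d\ge1$ with $2d\le n-2$ and $k\le2^d$.
\item $\leak(\G,\Omega)\ge\lfloor (n-1)/2\rfloor$ for $\Omega\in\{\cC,\cP,\cR\}$.
\item $\leak(\G,\cB)\ge\lfloor n/3\rfloor$.
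\end{enumerate}
\end{theorem}

A player may mislead the adversary for any finite time and still satisfy a Muller objective.
We first show that this does not help against an adversary who knows the policy.
Two objectives $O,O'$ \emph{conflict} if, after every history, $-p$ can force the play to lie outside $O\cap O'$.

\begin{lemma}\label{lem:identify}
Let $\calO\subseteq\Omega^+$ be a nonempty set of pairwise conflicting objectives.
For every policy $\pi$ and $\eta>0$, there is an attack $(\tau,g)$ such that $g$ reads a prefix of bounded length and $\Pr_{\pi_O,\tau}(g=O)\ge1-\eta$ for all $O\in\calO$.
In particular, $\leak(\G,\Omega)\ge\log|\calO|$.
\end{lemma}
\begin{proof}
We go through the unordered pairs of $\calO$ and construct strategies $\tau_0,\tau_1,\dots$ of $-p$ and times $0=N_0\le N_1\le\cdots$.
The strategy $\tau_0$ is arbitrary.
Let $\{O,O'\}$ be the $\ell$-th pair.
The strategy $\tau_\ell$ follows $\tau_{\ell-1}$ for the first $N_{\ell-1}$ moves and then forces the play out of $O\cap O'$.

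Put $\mu=\Pr_{\pi_O,\tau_\ell}$ and $\mu'=\Pr_{\pi_{O'},\tau_\ell}$.
Then $\mu(O)=1$, and $\mu'(O)=0$ because $\mu'(O')=1$.
The events that depend on a bounded number of moves form an algebra generating the Borel sets.
So there are $N_\ell\ge N_{\ell-1}$ and an event $K_\ell$, depending on the first $N_\ell$ moves, with $(\mu+\mu')(K_\ell\mathbin\triangle O)\le\eta/|\calO|$.
We say that $O$ beats $O'$ if the play is in $K_\ell$, and that $O'$ beats $O$ otherwise.

Let $\tau$ be the last strategy constructed.
It agrees with $\tau_\ell$ for the first $N_\ell$ moves, so the probabilities of $K_\ell$ are the same under $\tau$ as under $\tau_\ell$.
Let $g$ return the objective that beats all others if there is one, and a fixed objective otherwise.
By the union bound, the true objective beats all others with probability at least $1-\eta$.
\qed
\end{proof}

\paragraph*{Ring arena}
For $d,w,t\ge1$, the arena $R(d,w,t)$ has $d$ \emph{question layers} $Q_1,\dots,Q_d$ of $w$ vertices each, followed by $t$ \emph{answer layers} $\{a_i^0,a_i^1\}$ for $1\le i\le t$.
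The layers are arranged in a cycle, and every vertex has an edge to every vertex of the next layer.
A vertex belongs to $p$ if the next layer is an answer layer, and to $-p$ otherwise.
Thus $-p$ chooses the questions and $p$ chooses the answers.
The initial vertex is $a_t^0$.
We allow any number of additional isolated vertices with self-loops.

Let $Q=Q_1\cup\dots\cup Q_d$.
Fix \emph{tests} $S_1,\dots,S_k\subseteq Q$ such that each test meets every question layer and no test contains another.
A secret $z\in\{0,1\}^{k\times t}$ prescribes $t$ answers for each test.
Let $D^z_j=\{a_i^{1-z_{ji}}\mid1\le i\le t\}$ be the set of wrong answers to $S_j$, and let
\[
\F_z=\{I\subseteq V\mid \text{for all $j$, if } I\cap Q=S_j \text{ then } I\cap D^z_j=\varnothing\}.
\]

\begin{lemma}\label{lem:ring}
The objectives $\Muller(\F_z)$ are $2^{kt}$ distinct, winnable and pairwise conflicting members of $\Mem_k$.
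\end{lemma}
\begin{proof}
To win, $p$ keeps an index $j$ and answers $a_i^{z_{ji}}$ in the $i$-th answer layer.
She advances $j$ cyclically whenever the play visits $Q\setminus S_j$.
Suppose that $\Inf(\rho)\cap Q=S_j$.
Every index $j'\ne j$ is eventually left, because $S_j\not\subseteq S_{j'}$.
From some time on, the index $j$ is never left.
So $D^z_j$ is visited only finitely often, and the strategy wins.

Let $z_{ji}\ne z'_{ji}$.
After any history, $-p$ can cycle through the vertices of $S_j$ in each question layer, which gives $\Inf(\rho)\cap Q=S_j$.
One of $a_i^0,a_i^1$ occurs infinitely often, and it lies in $D^z_j$ or in $D^{z'}_j$.
So the two objectives conflict.
As they are winnable, they are also distinct.

The maximal sets outside $\F_z$ are $Y_j=S_j\cup(V\setminus Q)$ for $1\le j\le k$.
A subset of $Y_j$ is in $\F_z$ exactly when it omits a vertex of $S_j$ or avoids $D_j^z$.
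This property passes to subsets.
Hence the children of $Y_j$ have no children, and $m_{\F_z}(Y_j)=1$.
Either $V$ is one of the $Y_j$, or $V\in\F_z$ and the $Y_j$ are its children.
In both cases $m_{\F_z}(V)\le k$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For items 1--4 we use $R(d,w,t)$ with $t=\lfloor(n-dw)/2\rfloor$, padded to $n$ vertices.
By Lemmas~\ref{lem:identify} and~\ref{lem:ring}, every class containing the objectives $\Muller(\F_z)$ has leakage at least $kt$, where $k$ is the number of tests.

For item~1, take $d=1$ and $w=n-2$, and use all subsets of $Q$ of size $\lceil w/2\rceil$ as tests.
For item~2, take $d=1$ and the given $w$, and use $m$ such subsets.

For item~3, take $w=2$ and use $k$ distinct tests, each with exactly one vertex in every question layer.
Every play visits each layer infinitely often.
So $\Inf(\rho)\cap Q=S_j$ holds exactly when $\Inf(\rho)$ avoids $Q\setminus S_j$.
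Hence $\Muller(\F_z)$ is the Streett objective with the pairs $(Q\setminus S_j,D^z_j)$.

For item~4, take $d=w=k=1$.
Then $\Muller(\F_z)$ is the co-B\"uchi objective given by $D_1^z$.

Item~5 needs a different arena.
Let $t=\lfloor n/3\rfloor$.
For $1\le i\le t$, a vertex $u_i\in V_p$ has two successors $a_i^0,a_i^1\in V_{-p}$.
Each $a_i^b$ has a self-loop and, if $i<t$, an edge to $u_{i+1}$.
The initial vertex is $u_1$, and we pad as before.
For $z\in\{0,1\}^t$, the B\"uchi objective given by $\{a_i^{z_i}\mid 1\le i\le t\}$ is won by always choosing $a_i^{z_i}$.
A strategy that wins it almost surely enters a vertex $a_i^{1-z_i}$ with probability $0$, since $-p$ could stay there forever.
Thus an adversary who always moves on reads $z$ with probability $1$.
\qed
\end{proof}

\begin{corollary}
For each row of Table~\ref{tab}, the maxima of $\leak(\G,\Omega)$ and of $\log\chi(\G,\Omega)$ over arenas with $n$ vertices both have the order given in the last column, as $n\to\infty$.
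\end{corollary}
\begin{proof}
By Lemma~\ref{lem:compare}, it suffices to bound $\chi$ from above and the leakage from below.
The upper bounds are Theorems~\ref{thm:mem} and~\ref{thm:muller}, together with $|\cS_k|\le2^{2kn}$.
The lower bounds are Theorem~\ref{thm:lower}.
In item~2 take $w=\lceil(1-\varepsilon/2)n\rceil$, so that $\binom w{\lceil w/2\rceil}\ge 2^w/(w+1)\ge2^{(1-\varepsilon)n}$ for large $n$.
In item~3 take $d=\lceil(1/2-\varepsilon)n\rceil$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors and in the worst case over arenas with $n$ vertices, how much of her objective a player must reveal in order to win.
The answer is $\Theta(n)$ bits for parity and Rabin objectives and $\Theta(2^n/\sqrt n)$ bits for Muller objectives.
In between, it is $\Theta(mn)$ bits for memory number at most $m\le2^{(1-\varepsilon)n}$.
In these worst cases, randomizing and showing a single play saves only a constant factor over publishing a well-chosen deterministic strategy.

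We have not determined the exact constants, nor the order of the leakage for all $m$ and $k$ outside the ranges of Table~\ref{tab}.
The proof of Theorem~\ref{thm:muller} refers to exponentially many subgames.
It remains open whether strategies meeting that bound can be selected efficiently from an explicitly listed Muller condition.

\begin{thebibliography}{10}

\bibitem{ACKP17}
M.~S. Alvim, K.~Chatzikokolakis, Y.~Kawamoto, and C.~Palamidessi.
\newblock Information leakage games.
\newblock {\em GameSec}, 2017. arXiv:1705.05030.

\bibitem{BBM17}
C.~Benedetti, N.~Bergeron, and J.~Machacek.
\newblock Hypergraphic polytopes: combinatorial properties and antipode.
\newblock arXiv:1712.08848, 2017.

\bibitem{CO22}
A.~Casares and P.~Ohlmann.
\newblock Characterising memory in infinite games.
\newblock arXiv:2209.12044, 2022.

\bibitem{DJW97}
S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz.
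\newblock How much memory is needed to win infinite games?
\newblock {\em LICS}, pages 99--110, 1997.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
\newblock Tree automata, mu-calculus and determinacy.
\newblock {\em FOCS}, pages 368--377, 1991.

\bibitem{Ha66}
G.~Hansel.
\newblock Sur le nombre des fonctions bool\'eennes monotones de $n$ variables.
\newblock {\em C. R. Acad. Sci. Paris}, 262:1088--1090, 1966.

\bibitem{HSXT19}
M.~Hibbard, Y.~Savas, Z.~Xu, and U.~Topcu.
\newblock Minimizing the information leakage regarding high-level task specifications.
\newblock arXiv:1911.09889, 2019.

\bibitem{KOT21}
M.~O. Karabag, M.~Ornik, and U.~Topcu.
\newblock Identity concealment games: How I learned to stop revealing and love the coincidences.
\newblock arXiv:2105.05377, 2021.

\bibitem{Kl94}
N.~Klarlund.
\newblock Progress measures, immediate determinacy, and a subset construction for tree automata.
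\newblock {\em Annals of Pure and Applied Logic}, 69:243--268, 1994.

\bibitem{KL22}
O.~Kupferman and O.~Leshkowitz.
\newblock Synthesis of privacy-preserving systems.
\newblock {\em FSTTCS}, 2022.

\bibitem{KLS24}
O.~Kupferman, O.~Leshkowitz, and N.~Shamash Halevy.
\newblock Synthesis with privacy against an observer.
\newblock arXiv:2411.08635, 2024.

\bibitem{Mc93}
R.~McNaughton.
\newblock Infinite games played on finite graphs.
\newblock {\em Annals of Pure and Applied Logic}, 65(2):149--184, 1993.

\bibitem{NTS23}
R.~Nakanishi, Y.~Takata, and H.~Seki.
\newblock A game-theoretic approach to indistinguishability of winning objectives as user privacy.
\newblock arXiv:2307.00334, 2023.

\bibitem{NTS24}
R.~Nakanishi, Y.~Takata, and H.~Seki.
\newblock Strategies and equilibria on indistinguishability of winning objectives and related decision problems.
\newblock {\em IEICE Trans. Information and Systems}. doi:10.1587/transinf.2024FCP0010.

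\bibitem{Oh23}
P.~Ohlmann.
\newblock Characterizing positionality in games of infinite duration over infinite graphs.
\newblock {\em TheoretiCS}, 2, 2023.

\bibitem{Po09}
A.~Postnikov.
\newblock Permutohedra, associahedra, and beyond.
\newblock {\em International Mathematics Research Notices}, 2009(6):1026--1106, 2009.

\bibitem{Sm09}
G.~Smith.
\newblock On the foundations of quantitative information flow.
\newblock {\em FoSSaCS}, pages 288--302, 2009.

\bibitem{Zi98}
W.~Zielonka.
\newblock Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\newblock {\em Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[of Lemma~\ref{lem:std}]
(a) The set $\Inf(\rho)$ does not depend on a finite prefix of $\rho$.
So a winning strategy of either side keeps the play in the winning region of that side.
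Each region is therefore a trap for the other side, and the same strategies win in the subgame on that region.
If $T$ is an $\F$-won $(-p)$-trap, then the winning strategies of $p$ in $\G[T]$ also win in $\G[X]$.
Hence $T\subseteq W$.

(b) In a $p$-trap, $p$ keeps all her moves and $-p$ gains none.
So her winning strategies in $\G[X]$ remain winning.

(c) By (a), $T\subseteq W$, and hence $\Attr^X_p(T)\subseteq W$.
From any other vertex, $p$ follows a winning strategy of the subgame on $X\setminus\Attr_p^X(T)$ for as long as the play stays there.
If the play leaves, it enters $W$, and she wins from there.

(d) Player $p$ keeps a target $v\in X$.
Each time the target is visited, she replaces it by the next vertex in a fixed cyclic order of $X$.
Inside $\Attr^X_p(\{v\})$ she forces a visit to $v$.
Until the play enters this set, she follows a winning strategy of the subgame on its complement.
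If the target changes infinitely often, then $\Inf(\rho)=X\in\F$.
Otherwise a suffix of the play follows one winning strategy in one subgame.

(e) For $v\in X$, let $X_v=X\setminus\Attr^X_{-p}(\{v\})$.
By (a), $W_\F(X_v)$ is an $\F$-won $(-p)$-trap in $X_v$, and hence in $X$.
It is proper because it omits $v$.
Suppose that all these traps are empty.
Then (d), applied to the side $-p$ and the condition $2^V\setminus\F$, shows that $-p$ wins from every vertex of $X$.
This is impossible, since $X$ is nonempty and $\F$-won.
\qed
\end{proof}

\end{document}
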